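# Subgradient evolution with Hölder truncated retraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $du/dt\in-\partial\varphi_t(u)$ in a Hilbert space, for nonnegative proper lower semicontinuous convex functions whose dependence on time need not be of bounded variation. Suppose that the $\rho$-truncated excess of the epigraph of $\varphi_s$ over that of $\varphi_t$ is at most $L\rho^\beta(t-s)^\alpha$ for $s\le t$ and $\rho\ge1$, where $0<\alpha\le 1$ and $\beta\ge0$. If $\alpha>1/2$ and $\beta\le\alpha$, the proximal catching-up algorithm converges uniformly from every point of the closure of the initial domain. Its limit is the unique solution of an integral variational inequality. No interior point, compactness or coercivity is required. For every other pair $(\alpha,\beta)$, we give a family for which uniform convergence fails.

2020 *Mathematics Subject Classification.* Primary 34G25, 47J35; Secondary 49J40, 49J53

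*Keywords and phrases.* Sweeping process, Time-dependent subdifferential, Retraction along truncation, Attouch-Wets distance, Catching-up algorithm, Young integral.

## 1 Introduction

The sweeping process of J.J. Moreau [14] is the case of indicator functions in the evolution problem

$$\frac{du}{dt}(t)\in-\partial\varphi_t(u(t)),\qquad u(0)=u_0, \tag{1.1}$$

where $(\varphi_t)_{t\in I}$, $I=[0,T]$, are convex functions on a Hilbert space $H$. Moreau solved it for moving sets of bounded retraction. This hypothesis excludes even a rotating hyperplane, and L. Thibault [17] showed that, when the iterated projections stay bounded, it is enough to control the retraction of a truncation of the sets.

For general functions one must truncate the energy as well. The theory of N. Kenmochi [12], Y. Yamada [18], S. Yotsutani [19] and M. Ôtani [15] rests on hypotheses of the following type. For $s\le t$ and $\rho\ge 1$, a point $x$ of energy at most $\rho$ at time $s$ can be replaced by a point $y$ such that

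$$\|y-x\|\le\rho^\beta\int_s^ta,\qquad \varphi_t(y)\le\varphi_s(x)+\rho\int_s^tc. \tag{1.2}$$

Here $1/2\le\beta\le1$, $a\in L^{1/(1-\beta)}$ and $c\in L^1$, and the functions $a,c$ may depend on a bound for $\|x\|$. Such conditions give absolutely continuous solutions and remain the standard assumption; see, e.g., [2]. Like those of [14, 17], they require a motion of finite length.

Rougher motions have been treated under additional structure: sets with interior points [13, 7, 16], domains with a fixed closure [8], constraints related by suitable affine maps [11], and linear parabolic operators [1]. We know of no such result for general convex functions with moving domains.

The convergence proof in [17] compares two discretizations through a sum of *squares* of small displacements. This suggests that finite length is more than one needs. With the notation $\mathrm{exc}_\rho$ of Section 2, consider nonnegative functions satisfying

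$$\mathrm{exc}_\rho(\operatorname{epi}\varphi_s,\operatorname{epi}\varphi_t)\le L\rho^\beta(t-s)^\alpha\quad\text{for all }s\le t\text{ and }\rho\ge1, \tag{1.3}$$

where $0<\alpha\le1$ and $\beta\ge0$. We prove that (1.3) guarantees the uniform convergence of the catching-up algorithm *if and only if*

$$\alpha>1/2\quad\text{and}\quad\beta\le\alpha .$$

In this range the limit is the unique solution of an integral inequality, it is stable under Mosco convergence with uniform constants, and it equals the classical solution whenever one exists.

The positive result is proved under a weaker Dini-type hypothesis, which also covers (1.2) when $a,c$ do not depend on $\|x\|$. Jumps of the retraction, which are allowed in [17], are not treated.

Several tools come from earlier work. The dyadic summation is that of L.C. Young's integration theory [20]. The concept of solution combines Ph. Bénilan's integral inequality [6] with a local remainder in the manner of A.M. Davie [9], and testing two solutions with their midpoint is a classical device for parabolic variational inequalities. The main difficulty is that the roughness felt by a trajectory depends on its energy, while the energy estimate requires a bound on the oscillations of that trajectory. Propositions 4.1 and 4.2 close this loop, including at the critical exponent $\beta=\alpha$.

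Section 2 contains the hypothesis and the concept of solution. Uniqueness is proved in Section 3, existence in Section 4, and the optimality of both exponents in Section 5.

## 2 Retraction of epigraphs along truncation

Throughout, $H$ is a real Hilbert space, $\mathbb B$ denotes a closed unit ball, and $\lambda$ is the Lebesgue measure. Each $\varphi_t:H\to[0,+\infty]$ is proper, lower semicontinuous and convex.

### 2.1 The catching-up algorithm

Let $0=t_0<\dots<t_N=T$ be a partition, with steps $h_i=t_i-t_{i-1}$ and mesh $h=\max h_i$. Starting from $u_0$, let $u_i$ minimize $\varphi_{t_i}+\|\cdot-u_{i-1}\|^2/(2h_i)$. Equivalently,

$$u_{i-1}-u_i\in h_i\,\partial\varphi_{t_i}(u_i). \tag{2.1}$$

The proximal mapping $u_{i-1}\mapsto u_i$ is nonexpansive. For an indicator function it is the metric projection. We put $U(t)=u_i$ on $[t_i,t_{i+1}[$ and $U(T)=u_N$.

### 2.2 The retraction hypothesis

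As in [4, 17], the $\rho$-excess of a set $S$ over a set $S'$ is
$$\mathrm{exc}_\rho(S,S')=\sup_{x\in S\cap\rho\mathbb B}d(x,S').$$
For epigraphs it is computed in $H\times\mathbb R$. We call
$$\psi_t(x):=1+\|x\|^2+\varphi_t(x)$$
the *level* of $x$ at time $t$.

**Hypothesis (R).** *There are a nonnegative $g\in L^2(I)$ and a non-decreasing $w:\mathbb R_+\to\mathbb R_+$ with $\int_0^1w(r)\,dr/r<+\infty$ such that, whenever $s\le t$ and $\psi_s(x)\le\rho<+\infty$, some $y\in H$ satisfies*

$$\|y-x\|\le\sqrt{\rho(t-s)}\;w\big(\rho(t-s)\big)+\sqrt\rho\int_s^tg, \tag{2.2}$$

$$\varphi_t(y)\le\varphi_s(x)+\rho\Big(w(t-s)+\int_s^tg^2\Big). \tag{2.3}$$

The hypothesis is one-sided in time, so the epigraphs may expand abruptly. It holds in the following cases.

(a) Condition (1.3) holds with $\alpha>1/2$ and $\beta\le\alpha$. Indeed, $\psi_s(x)\le\rho$ gives $(x,\varphi_s(x))\in\rho\mathbb B$, and we take $g=0$ and $w(r)=L(r^{\alpha-1/2}+r^\alpha)$.

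(b) Condition (1.2) holds with $a,c$ independent of $\|x\|$. For $\beta<1$, use $\rho^\beta a\le\rho+\sqrt\rho\,a^{1/(2-2\beta)}$. For $\beta=1$, use the boundedness of $a$.

(c) The function $\varphi_t$ is the indicator of a set $C(t)$, and $\mathrm{exc}_r(C(s),C(t))\le Lr^{2\alpha}(t-s)^\alpha$ for $r\ge1$, with $\alpha>1/2$.

We record three consequences of (R). Write $G(s,t)=\int_s^tg^2$.

First, applying (R) from time $0$ gives a real $R_0$ and points $z_s$ with

$$\psi_s(z_s)\le R_0\quad\text{for all }s\in I. \tag{2.4}$$

The number $R_0$ depends only on $T,w,g$ and a bound for $\inf\psi_0$. Unless otherwise stated, $C$ denotes a constant depending only on $T,w,g,R_0$.

Second, if $B:=\rho(t-s)\le1$, the point $y$ in (R) satisfies

$$\|y-x\|\le\sqrt B\big(w(B)+G(s,t)^{1/2}\big)\le C\sqrt B. \tag{2.5}$$

Expanding $\|y\|^2$ then gives

$$\psi_t(y)\le\psi_s(x)+\rho\big(w(t-s)+G(s,t)+C\sqrt{t-s}\big). \tag{2.6}$$

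Third,

$$s_n\le t,\quad s_n\to t,\quad x_n\to x\quad\Longrightarrow\quad\varphi_t(x)\le\liminf_n\varphi_{s_n}(x_n). \tag{2.7}$$

To see this, pass to a subsequence with bounded levels, move $x_n$ to time $t$ by (R), and use the lower semicontinuity of $\varphi_t$. In particular, for continuous $u$ the function $t\mapsto\varphi_t(u(t))$ is lower semicontinuous from the left, hence Borel.

### 2.3 Concept of solution

A *strong solution* is an absolutely continuous mapping satisfying the inclusion in (1.1) almost everywhere. Under (R) there may be none: take the indicator of a point moving along a nowhere differentiable Hölder curve.

**Definition 2.1** *A continuous mapping $u:I\to H$ with $u(0)=u_0$ is a solution of* (1.1) *if:*

*(i) the function $t\mapsto\varphi_t(u(t))$ is integrable;*

*(ii) for every $\varepsilon>0$ there is $b>0$ such that*

$$\tfrac12\|u(t)-z\|^2-\tfrac12\|u(s)-z\|^2+\int_s^t\varphi_r(u(r))\,dr\le(t-s)\big(\varphi_s(z)+\varepsilon\rho\big) \tag{2.8}$$

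*whenever $s<t$, $z\in H$ and $\max\{\psi_s(z),\psi_s(u(s))\}\le\rho\le b/(t-s)$.*

Suppose that $s$ is a Lebesgue point of the energy and that $u'(s)$ exists. Dividing (2.8) by $t-s$ and letting $t\downarrow s$ gives $-u'(s)\in\partial\varphi_s(u(s))$. Thus an absolutely continuous solution is a strong solution. The converse is part of Theorem 4.1.

## 3 Basic properties of solutions

Assume (R). For $0<b\le1$ and $n\ge1$, put

$$a_n(b)=w(2^{1-n}b)+2^{-n/2}\Big(\sqrt b+\sup_{0\le t-s\le b}G(s,t)^{1/2}\Big),\qquad\eta(b)=\sum_{n\ge1}a_n(b).$$

The Dini condition gives $\eta(b)<+\infty$ and $\eta(b)\to0$ as $b\downarrow0$. Also $b\le\eta(b)$.

For $J=]s,t]$, let $\mathcal D_n(J)$ be its partition into $2^n$ half-open intervals of equal length. The next lemma allows a fixed test point to be used on $J$, although that point may leave the domain at once.

**Lemma 3.1** *There is $b_1\in]0,1]$, depending only on $T,w,g$, with the following property. Let $m$ be a finite positive measure on $J=]s,t]$, let $v:J\to H$ be bounded and measurable, and let $\xi\in L^1_m(J,H)$ satisfy $\xi(r)\in\partial\varphi_r(v(r))$ for $m$-a.e. $r$. Assume that $F(r):=\varphi_r(v(r))$ is $m$-measurable. If $\psi_s(z)\le\rho$ and $B:=\rho(t-s)\le b\le b_1$, then*

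$$\int_J\big(\langle\xi,z-v\rangle+F\big)\,dm\le m(J)\big(\varphi_s(z)+C\eta(b)\rho\big)+2\sqrt B\sum_{n\ge1}a_n(b)\sqrt{Q_n(J)},$$

*where $Q_n(J)=\sum_{J'\in\mathcal D_n(J)}\big\|\int_{J'}\xi\,dm\big\|^2$.*

**Proof.** We attach to each dyadic interval $J'$ a point $y_{J'}$ whose level at the left endpoint of $J'$ is at most $2\rho$. Start with $y_J=z$. A left half keeps the point of its parent. A right half receives the point obtained by moving the parent's point across the left half, using (R) with $2\rho$.

Along a descending chain of intervals, the moves take place across disjoint intervals, with at most one move of each length $2^{-n}(t-s)$. Since $t-s\le b$, it follows from (2.3) and (2.6) that the energy and the level increase in total by at most $C\eta(b)\rho$. Choose $b_1$ with $C\eta(b_1)\le1$. By induction, all levels then remain at most $2\rho$.

Let $d_{J'}$ be the difference between $y_{J'}$ and the point of its parent. There are $2^{n-1}$ moves in generation $n$, so (2.5) gives

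$$\sum_{J'\in\mathcal D_n(J)}\|d_{J'}\|^2\le2B\,w(2^{1-n}b)^2+4B\,2^{-n}G(s,t)\le4B\,a_n(b)^2. \tag{3.1}$$

Let $y_n$ be the step mapping equal to $y_{J'}$ on $J'\in\mathcal D_n(J)$. For $r\in J'$, one more application of (R) gives a point $y$ with
$$\|y-y_n(r)\|\le\varepsilon_n,\qquad\varphi_r(y)\le\varphi_s(z)+C\eta(b)\rho+\varepsilon_n,$$
where $\varepsilon_n\to0$ does not depend on $r$. Testing the subgradient inequality with $y$ yields, for $m$-a.e. $r$,

$$\langle\xi(r),z-v(r)\rangle+F(r)\le\varphi_s(z)+C\eta(b)\rho+\langle\xi(r),z-y_n(r)\rangle+\varepsilon_n(1+\|\xi(r)\|).$$

Moreover,
$$\int_J\langle\xi,y_n-z\rangle\,dm=\sum_{k=1}^n\ \sum_{J'\in\mathcal D_k(J)}\Big\langle\int_{J'}\xi\,dm,\ d_{J'}\Big\rangle .$$
Integrate the preceding inequality, apply the Cauchy-Schwarz inequality and (3.1) in each generation, and let $n\to\infty$. ■

We also need to sample an integrable function while avoiding its large values.

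**Lemma 3.2** *Let $f,P\ge0$ be integrable on $]s,s+K\tau]$, where $K\in\mathbb N$ and $\tau>0$. Let $b>0$ and assume that*
$$\nu:=b^{-1}\int_{\{P>b/\tau\}}P\,d\lambda<1.$$
*Then there is $\sigma\in]0,\tau]$ such that the points $r_k=s+\sigma+k\tau$ satisfy*
$$\tau P(r_k)\le b\quad(0\le k<K),\qquad\tau\sum_{k<K}f(r_k)\le(1-\nu)^{-1}\int_s^{s+K\tau}f .$$

**Proof.** The shifts violating the first condition form a set of measure at most $\lambda\{P>b/\tau\}\le\tau\nu$. The integral of $\tau\sum_{k<K}f(r_k)$ over all shifts equals $\tau\int f$. Among the remaining shifts, choose one at which this sum does not exceed its mean over them. ■

**Proposition 3.1** *Assume (R). Let each of $u,\tilde u$ be a solution or a strong solution, with possibly different initial values. Then $\|u-\tilde u\|$ is non-increasing.*

**Proof.** Consider first a strong solution $u$. Lemma 3.1 applies with $m=\lambda$ and $\xi=-u'$, and $\sqrt{Q_n(J)}\le\int_J\|u'\|$. Using the points (2.4) on finitely many short intervals shows that the energy is integrable. The same lemma gives (ii) of Definition 2.1, with the additional term $(\int_s^t\|u'\|)^2$ on the right of (2.8).

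Now put
$$W=u-\tilde u,\qquad\Phi(r)=\varphi_r(u(r))+\varphi_r(\tilde u(r)),\qquad P(r)=\psi_r(u(r))+\psi_r(\tilde u(r)).$$
Let $\Delta$ denote the increment over $[r,r+\tau]$, and let $z=\frac12(u(r)+\tilde u(r))$. Then

$$\begin{aligned}\tfrac12\Delta\|u-z\|^2+\tfrac12\Delta\|\tilde u-z\|^2&=\tfrac12\langle\Delta W,W(r)\rangle+\tfrac12\|\Delta u\|^2+\tfrac12\|\Delta\tilde u\|^2\\&\ge\tfrac14\Delta\|W\|^2.\end{aligned} \tag{3.2}$$

By convexity, $2\varphi_r(z)\le\Phi(r)$ and $\psi_r(z)\le P(r)$.

Fix $s<t$ and $\varepsilon>0$, and take $b$ suitable for both mappings. For small $\tau$, apply Lemma 3.2 with $K=\lfloor(t-s)/\tau\rfloor-1$ and $f=\Phi+2\varepsilon P$. On each $[r_k,r_{k+1}]$, add the two inequalities (2.8) with the above midpoint and $\rho=P(r_k)$. Summing over $k$ gives

$$\tfrac14\|W(r_K)\|^2-\tfrac14\|W(r_0)\|^2+\int_{r_0}^{r_K}\Phi\le(1-\nu)^{-1}\int_s^t(\Phi+2\varepsilon P)+o(1).$$

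The last term accounts for the sums $\sum_k(\int_{r_k}^{r_{k+1}}\|u'\|)^2$ coming from strong solutions, which vanish as $\tau\downarrow0$. Since also $\nu\to0$, we obtain $\|W(t)\|^2\le\|W(s)\|^2+8\varepsilon\int_s^tP$. Let $\varepsilon\downarrow0$. ■

## 4 Existence theorem

Assume (R) and consider the algorithm (2.1). Put $F_i=\varphi_{t_i}(u_i)$ and $\rho_i=\psi_{t_i}(u_i)$. Let $\bar F$ and $\bar\rho$ take these values on $]t_{i-1},t_i]$.

Apply Lemma 3.1 with $m=\sum_{i\ge1}h_i\delta_{t_i}$ and $\xi(t_i)=(u_{i-1}-u_i)/h_i$. For $J=]s,t]$, $\psi_s(z)\le\rho$ and $B=\rho(t-s)\le b\le b_1$, we get

$$\begin{aligned}&\tfrac12\|U(t)-z\|^2-\tfrac12\|U(s)-z\|^2+\sum_{t_i\in J}\Big(\tfrac12\|u_i-u_{i-1}\|^2+h_iF_i\Big)\\&\qquad\le m(J)\big(\varphi_s(z)+C\eta(b)\rho\big)+2\sqrt B\sum_{n\ge1}a_n(b)\sqrt{Q_n(J)}.\end{aligned} \tag{4.1}$$

Here $Q_n(J)$ is the sum of the squared increments of $U$ over $\mathcal D_n(J)$. We have $m(J)\le t-s+h$, and $m(J)=t-s$ when $s,t$ are nodes.

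For indices $j<k$, set
$$D_{jk}=\sum_{j<i\le k}\|u_i-u_{i-1}\|^2,\qquad A_{jk}=\sum_{j<i\le k}h_i\rho_i.$$
Let $Q_{jk}$ be the supremum of the sums of squared increments of $U$ over families of disjoint intervals $]s,s+\tau]\subset\,]t_j,t_k]$ *having a common length* $\tau$.

**Lemma 4.1** *Assume that*

$$\|u_i-u_c\|^2\le\Lambda\rho_c(t_i-t_c)\quad\text{whenever }j<c\le i<k. \tag{4.2}$$

*Then*
$$Q_{jk}\le4\max_{j\le i\le k}\|u_i-u_j\|^2+3D_{jk}+24\Lambda A_{jk}.$$

**Proof.** At most one interval of the family has $s-\tau<t_j$. Its contribution is bounded by the first term.

Consider any other interval. If it contains at most one node, its increment is zero or a single step. Otherwise let $p<q$ be the indices of its first and last nodes, and write its increment as
$$(u_p-u_{p-1})+(u_{q-1}-u_p)+(u_q-u_{q-1}).$$
Choose $r\in]s-\tau,s]$ with $\tau\bar\rho(r)\le\int_{s-\tau}^s\bar\rho$, and let $c$ satisfy $r\in]t_{c-1},t_c]$. Then $j<c\le p$ and $t_{q-1}-t_c\le2\tau$. Hence (4.2) gives
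$$\|u_{q-1}-u_p\|^2\le8\Lambda\tau\rho_c\le8\Lambda\int_{s-\tau}^s\bar\rho .$$
The intervals $]s-\tau,s]$ are disjoint, so summation proves the lemma. ■

**Proposition 4.1** *There is $b_2\in]0,b_1]$, independent of the partition and of $u_0$, such that $B:=\rho_j(t_k-t_j)\le b_2$ implies*
$$\|u_k-u_j\|^2+D_{jk}+A_{jk}\le3B\quad\text{and}\quad Q_{jk}\le CB.$$

**Proof.** Denote the left side of the first inequality by $X$. We argue by induction on $k-j$, the case $k=j$ being trivial. The induction hypothesis gives $\|u_i-u_j\|^2\le3B$ for $j\le i<k$.

Let $j<c\le i<k$. If $\rho_c(t_i-t_c)\le b_2$, the induction hypothesis gives $\|u_i-u_c\|^2\le3\rho_c(t_i-t_c)$. Otherwise, comparing both points with $u_j$ gives
$$\|u_i-u_c\|^2\le12B\le12\rho_c(t_i-t_c).$$
Thus (4.2) holds with $\Lambda=12$, and Lemma 4.1 yields $Q_{jk}\le C(B+X)$.

Put $\ell=t_k-t_j\le b_2$. Inequality (4.1), with $z=u_j$, $\rho=\rho_j$ and $b=b_2$, gives
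$$\|u_k-u_j\|^2+D_{jk}+2\sum_{j<i\le k}h_iF_i\le2\ell F_j+C\eta(b_2)(B+X).$$
We also have
$$\sum_{j<i\le k}h_i(1+\|u_i\|^2)\le2\ell(1+\|u_j\|^2)+2\ell(3B+X).$$
Adding these inequalities gives $X\le2B+C\eta(b_2)(B+X)$, where $C$ does not depend on $b_2$. Choose $b_2$ with $C\eta(b_2)\le1/4$. Then $X\le3B$, and the bound for $Q_{jk}$ follows. ■

The last two results involve only the indices between $j$ and $k$. They therefore also apply to the algorithm restarted at time $t_j$.

**Proposition 4.2** *(a) The quantities $\max_i\|u_i\|$, $A_{0N}$ and $Q_{0N}$ are bounded in terms of $T,w,g,R_0$ and $\|u_0\|$.*

*(b) Assume that $\rho_0<+\infty$. Then the functions $\bar\rho$ are uniformly integrable, and there is a non-decreasing function $\varpi$ with $\varpi(0^+)=0$ such that*

$$\|U(t)-U(s)\|\le\varpi(|t-s|+h). \tag{4.3}$$

*Both moduli depend only on $T,w,g$ and a bound for $\rho_0$.*

**Proof.** In this proof $C$ may also depend on $\|u_0\|$.

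(a) Put $E=1+\max_i\|u_i\|^2+D_{0N}+A_{0N}$. Distinguishing whether $\rho_c(t_i-t_c)\le b_2$ or not, we obtain from Proposition 4.1

$$\|u_i-u_c\|^2\le(4E/b_2)\,\rho_c(t_i-t_c)\quad\text{for }c\le i\text{ with }\rho_c<+\infty. \tag{4.4}$$

Lemma 4.1 gives $Q_{0N}\le CE^2$. Consequently $Q_n(J)\le C\min\{2^nE,E^2\}$ for every $J$.

Fix an integer $K\ge R_0T/b_1$. Given $t\in]0,T]$, divide $]0,t]$ into $K$ equal intervals and apply (4.1) on each, with $b=b_1$ and the points (2.4). Expand the squared distances. The terms $\frac12\|U\|^2$ telescope, and the terms linear in $U$ are bounded by $C\sqrt E$. Since $t$ is arbitrary and $A_{0N}\le T(1+\max_i\|u_i\|^2)+\sum_i h_iF_i$, we obtain

$$E\le C\sqrt E+CE\sum_{n\ge1}a_n(b_1)\min\{2^n/E,1\}^{1/2}.$$

The series tends to zero as $E\to+\infty$, by dominated convergence. Hence $E\le C$.

(b) Let $0<\varepsilon\le b_2$. Since $\int_0^\infty\lambda\{\bar\rho>R\}\,dR=A_{0N}\le C$, there is $R\in[\rho_0,\rho_0e^{C/\varepsilon}]$ with
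$$R\,\lambda\{\bar\rho>R\}\le\varepsilon.$$
Each component $]t_j,t_k]$ of $\{\bar\rho>R\}$ has $\rho_j\le R$. Proposition 4.1 therefore applies to it and gives $A_{jk}\le3R(t_k-t_j)$. Summing, we find $\int_{\{\bar\rho>R\}}\bar\rho\le3\varepsilon$. This proves uniform integrability.

Extend $\bar\rho$ by $\rho_0$ to $]-\infty,0]$. For $s<t$ put $\tau=t-s+h$. Choose a point of $]s-h-\tau,s-h]$ at which $\bar\rho$ does not exceed its mean over this interval. The corresponding index $c$ satisfies $t_c\le s$ and $t-t_c\le2\tau$. By (4.4),
$$\|U(t)-U(s)\|^2\le C\int_{s-h-\tau}^{s-h}\bar\rho,$$
which proves (4.3). ■

**Theorem 4.1** *Let the functions $\varphi_t:H\to[0,+\infty]$ be proper, lower semicontinuous and convex, and assume (R). For every $u_0\in\overline{\operatorname{dom}\varphi_0}$, problem* (1.1) *has exactly one solution $u$ in the sense of Definition 2.1. The mappings $U$ converge to $u$ uniformly on $I$ as the mesh tends to zero.*

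*Furthermore, the distance between two solutions is non-increasing, and any strong solution starting from $u_0$ equals $u$. The convergence is uniform over all families and initial points having the same $T,w,g$ and a common finite bound for $\psi_0(u_0)$.*

**Proof.** By Proposition 3.1, only existence and the convergence assertions remain to be proved.

**Step 1. The Cauchy property.**
Assume first that $u_0\in\operatorname{dom}\varphi_0$, and allow $C$ to depend on a bound for $\psi_0(u_0)$. Let $U,\tilde U$ correspond to two partitions of mesh at most $h$, and put $W=U-\tilde U$. Let $\Phi$ be the sum of their functions $\bar F$, and let $P$ be the sum of their functions $\bar\rho$.

Fix $b\le b_1$, $t\in I$ and $\tau\ge h$, and put $K=\lfloor t/\tau\rfloor-2$. If $K\le0$, then $\|W(t)\|\le2\varpi(4\tau)$ by (4.3). Suppose that $K\ge1$. Consider a shift $\sigma\in]0,\tau]$ for which $r_k=\sigma+k\tau$ satisfies $\tau P(r_k)\le b$ for all $k<K$. Set
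$$s_k=r_k+h,\qquad J_k=]s_k,s_{k+1}].$$
Then $s_0\le2\tau$ and $0\le t-s_K\le3\tau$. Below, $o(1)$ refers to $h\to0$ with $b,\tau$ fixed, and is uniform in all other choices.

The first node of either partition which is not smaller than $r_k$ lies in $[r_k,s_k]$. The corresponding iterate has level at most $b/\tau$. Move these two iterates to time $s_k$ by (R), and let $z_k$ be the midpoint of the resulting points. By convexity and (4.3), for small $h$,

$$z_k=\tfrac12\big(U(s_k)+\tilde U(s_k)\big)+o(1),\qquad2\varphi_{s_k}(z_k)\le\Phi(r_k)+o(1),\qquad\psi_{s_k}(z_k)\le P(r_k).$$

Apply (4.1) to both algorithms on $J_k$, with $z=z_k$ and $\rho=P(r_k)$. For fixed $n$, all the intervals in the families $\mathcal D_n(J_k)$ have the same length. Thus $\sum_kQ_n(J_k)\le C$ by Proposition 4.2, and

$$\sum_{k<K}2\sqrt{\tau P(r_k)}\sum_na_n(b)\sqrt{Q_n(J_k)}\le\eta(b)\Big(\tau\sum_{k<K}P(r_k)+C\Big).$$

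The energy terms on the left of (4.1), summed over $k$ and over both algorithms, are at least $\int_0^{K\tau}\Phi-\int_0^{2\tau}P$. Using (3.2), we obtain

$$\begin{aligned}\tfrac14\|W(s_K)\|^2\le{}&\tfrac14\|W(s_0)\|^2+\tau\sum_{k<K}\big(\Phi+C\eta(b)P\big)(r_k)-\int_0^{K\tau}\Phi\\&+\int_0^{2\tau}P+C\eta(b)+o(1).\end{aligned}$$

Now choose $\sigma$ by Lemma 3.2, with $f=\Phi+C\eta(b)P$. By uniform integrability, the number $\nu$ of that lemma tends to zero with $\tau$, uniformly in the partitions. For small $\tau$, (4.3) then gives

$$\|W(t)\|^2\le C\Big(\varpi(4\tau)^2+\int_0^{2\tau}P+\nu+\eta(b)\Big)+o(1).$$

Let $h\to0$, then $\tau\to0$, and finally $b\to0$. This proves the Cauchy property, with the uniformity asserted in the theorem. The limit $u$ is continuous by (4.3).

Since the algorithm is nonexpansive with respect to $u_0$, uniform convergence to a continuous limit extends to all $u_0\in\overline{\operatorname{dom}\varphi_0}$.

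**Step 2. The energy is integrable.**
Take a sequence of partitions with meshes $h^{(n)}\to0$, and denote their energy functions by $\bar F_n$. For $r>0$ and large $n$, the value $\bar F_n(r-h^{(n)})$ is the energy of an iterate at a node in $[r-h^{(n)},r]$. Hence (2.7) gives

$$\varphi_r(u(r))\le\liminf_n\bar F_n(r-h^{(n)}). \tag{4.5}$$

Fatou's lemma and Proposition 4.2(a) prove (i) of Definition 2.1.

**Step 3. The integral inequality.**
Let $s<t$, and suppose that $\max\{\psi_s(z),\psi_s(u(s))\}\le\rho$ and $B=\rho(t-s)\le b\le b_2$. Use partitions containing $s$ and $t$, and restart the algorithm at time $s$ from the point $u(s)$. By nonexpansiveness, the restarted mappings, still denoted by $U$, converge uniformly to $u$ on $[s,t]$.

Proposition 4.1 gives $Q_n(]s,t])\le CB$ for these mappings. Thus (4.1) becomes

$$\tfrac12\|U(t)-z\|^2-\tfrac12\|u(s)-z\|^2+\int_s^t\bar F\le(t-s)\big(\varphi_s(z)+C\eta(b)\rho\big).$$

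Inequality (4.5) holds on $]s,t]$ for the restarted algorithm too. Passing to the limit with Fatou's lemma gives (2.8) as soon as $C\eta(b)\le\varepsilon$. ■

The next corollary shows that the solution can also be obtained from regular approximations of the data.

**Corollary 4.1** *Let $(\varphi^n_t)$ and $(\varphi_t)$ satisfy the assumptions of Theorem 4.1 with the same $w,g$. Assume that $\varphi_t^n\to\varphi_t$ in the sense of Mosco for every $t$. If $u_0^n\in\overline{\operatorname{dom}\varphi^n_0}$ converges to $u_0\in\overline{\operatorname{dom}\varphi_0}$, then the corresponding solutions converge uniformly.*

**Proof.** By Proposition 3.1 we may suppose that $u_0\in\operatorname{dom}\varphi_0$ and that $(u_0^n)$ is a recovery sequence. The initial levels are then bounded, so the algorithms approximate the solutions uniformly in $n$. For a fixed partition, the iterates converge as $n\to\infty$, because Mosco convergence implies pointwise convergence of the proximal mappings [3, Theorem 3.26]. ■

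In the spirit of [17, Theorem 4.2], a reference path of bounded variation permits arbitrary dependence of the moduli on $\|x\|$.

**Corollary 4.2** *Assume that, for every $r>0$, hypothesis (R) holds for the points $x\in r\mathbb B$, with $w,g$ depending on $r$. Assume that some $v:I\to H$ of bounded variation satisfies $M:=\sup_t\varphi_t(v(t))<+\infty$. Then, for $u_0\in\overline{\operatorname{dom}\varphi_0}$, the algorithm converges uniformly. For all large $r$, its limit is the solution associated with the functions $\varphi_t$ redefined as $+\infty$ outside $r\mathbb B$.*

**Proof.** From (2.1) we get $\|u_i-v(t_i)\|^2\le\|u_{i-1}-v(t_i)\|^2+2Mh_i$. By induction,
$$\|u_i-v(t_i)\|\le\|u_0-v(0)\|+\operatorname{var}(v;I)+\sqrt{2MT}.$$
So restriction to a large ball $r\mathbb B$, with $r\ge2\sup_t\|v(t)\|$, does not change the algorithm.

It remains to check (R) for the restricted functions. Given $x\in r\mathbb B$ and its associated point $y$, put
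$$\theta=\min\{1,2\|y-x\|/r\},\qquad y'=(1-\theta)y+\theta v(t).$$
Then $\|y'\|\le r$, $\|y'-x\|\le4\|y-x\|$ and $\varphi_t(y')\le\varphi_t(y)+\theta M$. By (2.5) and $\theta\le1$, we have $\theta\le C_r\sqrt{\rho(t-s)}\le C_r\rho\sqrt{t-s}$. Hence (R) holds with modified $w,g$. ■

We give three applications, each with $1/2<\alpha\le1$.

**Example 4.1** Let $\varphi\ge0$ be any proper lower semicontinuous convex function. Let $k:I\to H$ and the linear isomorphisms $S(t)$ of $H$ be $\alpha$-Hölder in norm. Then $\varphi_t(x)=\varphi(S(t)x+k(t))$ satisfies (R). Indeed,
$$y=S(t)^{-1}\big(S(s)x+k(s)-k(t)\big)$$
has the same energy as $x$, and $\|y-x\|\le C\sqrt\rho\,(t-s)^\alpha$.

**Example 4.2** Let $C(t)$ be $\{x:\langle\zeta(t),x\rangle=q(t)\}$ or $\{x:\langle\zeta(t),x\rangle\le q(t)\}$, with $\|\zeta(t)\|=1$. For $x\in C(s)$,
$$d(x,C(t))\le\|x\|\,\|\zeta(t)-\zeta(s)\|+|q(t)-q(s)|.$$
Thus Theorem 4.1 applies to these sets, considered in [17, Proposition 4.2], when $\zeta$ and $q$ are merely $\alpha$-Hölder.

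**Example 4.3** Let $\Omega\subset\mathbb R^d$ be bounded and open. Let $\Theta_t$ be volume-preserving $C^2$ diffeomorphisms of $\mathbb R^d$ whose first two derivatives, and those of their inverses, are uniformly bounded. Assume that $\|\Theta_t-\Theta_s\|_{C^2}\le L|t-s|^\alpha$. On $L^2(\mathbb R^d,\mathbb R^d)$ consider the Bingham energy

$$\varphi_t(x)=\int\Big(\tfrac12|e(x)|^2+|e(x)|\Big)\quad\text{if }x\in H_0^1(\Theta_t(\Omega))\text{ and }\operatorname{div}x=0,$$

with $\varphi_t(x)=+\infty$ otherwise. Here $e(x)$ is the symmetric gradient.

Put $\Psi=\Theta_t\circ\Theta_s^{-1}$ and $y=(D\Psi\,x)\circ\Psi^{-1}$. This field is divergence free and belongs to $H_0^1(\Theta_t(\Omega))$. Moreover,
$$\|y-x\|\le C(t-s)^\alpha\|x\|_{H^1},\qquad|(\nabla y)\circ\Psi-\nabla x|\le C(t-s)^\alpha(|x|+|\nabla x|).$$
Korn's inequality gives $\|x\|_{H^1}^2\le C\psi_s(x)$, so (R) holds. The evolution is therefore well posed, although the moving domain need not have a velocity at any time.

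## 5 Optimality of the exponents

In both examples below $T=1$, and (R) holds on $[0,T']$ for every $T'<1$. Hence the algorithm converges on $[0,1[$ to a mapping $u$. We show that $u(t)$ has no limit as $t\uparrow1$. A uniform limit of step mappings has left limits, so no sequence of partitions with vanishing mesh gives uniform convergence on $[0,1]$.

The first example uses the classical lacunary obstruction to Young integration.

**Proposition 5.1** *There are uniformly bounded segments $C(t)\subset\mathbb R^2$, $1/2$-Hölder on $[0,1]$ for the Hausdorff distance and locally Lipschitz on $[0,1[$, whose sweeping process has a trajectory with no limit at $t=1$.*

**Proof.** For $\tau\in[0,1]$ put
$$Z_N(\tau)=\sum_{j=1}^N2^{-j}\big(e^{2\pi i4^j\tau}-1\big).$$
These functions vanish at $0$ and $1$. They are $1/2$-Hölder uniformly in $N$, since $\sum_j2^{-j}\min\{1,4^j\delta\}\le C\sqrt\delta$. Termwise integration gives

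$$\int_0^\tau\operatorname{Im}Z_N\;d\operatorname{Re}Z_N=-\pi N\tau+O(1), \tag{5.1}$$

uniformly in $N$ and $\tau$, with zero remainder at $\tau=1$. Indeed, the term with indices $j\ne k$ is $O(2^{-j-k})$, and the diagonal term is $-\pi\tau+O(4^{-j})$.

Let $I_n=[1-2^{1-n},1-2^{-n}]$, with affine coordinate $\tau\in[0,1]$. On $I_n$ set
$$\theta(t)=2^{-n/2}\operatorname{Re}Z_{2^n}(\tau),\qquad q(t)=(-1)^n2^{-n/2}\operatorname{Im}Z_{2^n}(\tau),$$
and put $\theta(1)=q(1)=0$. Both functions are $1/2$-Hölder. By (5.1), $\sigma(t):=-\int_0^tq\,d\theta$ is bounded in absolute value on $[0,1[$ by some $M$, and its increment over $I_n$ is $(-1)^n\pi$.

Put $\zeta=(\cos\theta,\sin\theta)$, $\zeta^\perp=(-\sin\theta,\cos\theta)$ and
$$C(t)=\{q(t)\zeta(t)+r\zeta^\perp(t):|r|\le M\}.$$
These segments have the stated regularity. The mapping $u=q\zeta+\sigma\zeta^\perp$ takes its values in them, and $u'=(q'-\sigma\theta')\zeta$ is normal to them. Thus $u$ is a strong solution on each $[0,T']$ with $T'<1$. Its increment over every $I_n$ has norm $\pi$. ■

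In the second example the obstruction comes only from large energies. As in J.-B. Baillon's and H.S. Hundal's counterexamples to strong convergence [5, 10], the trajectory escapes through infinitely many directions. Here this happens in finite time.

**Proposition 5.2** *There are proper lower semicontinuous convex functions $\varphi_t:\ell^2\to[0,+\infty]$, $t\in[0,1]$, with domains in $\mathbb B$, such that*

$$\mathrm{exc}_\rho(\operatorname{epi}\varphi_s,\operatorname{epi}\varphi_t)\le\min\big\{1,\ C\rho\log^6(e+\rho)\,|t-s|\big\} \tag{5.2}$$

*for all $s,t$ and $\rho\ge1$, and such that a solution on $[0,1[$ starting in $\operatorname{dom}\varphi_0$ has no limit at $t=1$.*

**Proof.** Let $(e_k)$ be the canonical basis, let $c_k=(k+100)^{-2}$, and put
$$p(x)=\Big(\sum_{k\ge1}4^kc_k^2x_k^2\Big)^{1/2}.$$
On $I_k$, with affine coordinate $\tau$, set $\theta=\frac\pi2(3\tau^2-2\tau^3)$ and

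$$v(t)=\cos\theta\,e_k+\sin\theta\,e_{k+1},\qquad\zeta(t)=-\frac{v'(t)}{2^kc_k}.$$

Put $\zeta(1)=0$. The mapping $\zeta$ vanishes at the endpoints of $I_k$. On $I_k$ we have $\|\zeta\|\le3/c_k$ and $\|\zeta'\|\le C2^k/c_k$. Define

$$\varphi_t(x)=p(x)\quad\text{if }\|x\|\le1\text{ and }\langle\zeta(t),x\rangle\le1,$$

and $\varphi_t(x)=+\infty$ otherwise.

Let $\varphi_s(x)\le\rho$ and put $n(t)=\max\{1,\langle\zeta(t),x\rangle\}$. The sequence $(2^kc_k)$ is increasing, so
$$|\langle\zeta(t),x\rangle|\le\frac{3\rho}{2^kc_k^2}\quad\text{on }I_k.$$
Therefore $n=1$ on $I_k$ unless $2^kc_k^2<3\rho$. For the finitely many remaining indices, $k+100\le C\log(e+\rho)$ and
$$2^k/c_k\le3\rho/c_k^3\le C\rho\log^6(e+\rho).$$
Hence $n$ is Lipschitz on $[0,1]$ with a constant of this order.

The point $y=x/n(t)$ satisfies $\varphi_t(y)\le\varphi_s(x)$ and $\|y-x\|\le\min\{1,n(t)-1\}$. Since $n(s)=1$, this proves (5.2). On $[0,T']$ with $T'<1$, the Lipschitz constant of $n$ is bounded independently of $\rho$, so (R) holds there.

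Run the algorithm from $e_1=v(0)$ and write $v_i=v(t_i)$. Since $\langle v',v\rangle=0$, we have $\varphi_{t_i}(v_i)\le2^{k+1}c_k$ when $t_i\in I_k$. For $t_i\le T'$, (2.1) and the constraint $\langle\zeta(t_i),u_i\rangle\le1$ give

$$\begin{aligned}\tfrac12\|u_i-v_i\|^2-\tfrac12\|u_{i-1}-v_{i-1}\|^2&\le\langle(u_i-u_{i-1})-(v_i-v_{i-1}),u_i-v_i\rangle\\&\le h_i\varphi_{t_i}(v_i)-h_i\langle v'(t_i),u_i\rangle+C_{T'}h_i^2\\&\le3h_i2^kc_k+C_{T'}h_i^2 .\end{aligned}$$

Summing and passing to the limit, we obtain $\|u(t)-v(t)\|^2\le6\sum_kc_k<1/16$ for all $t<1$. In particular $\|u(1-2^{1-k})-e_k\|<1/4$ for every $k$, so $u$ has no limit at $1$. ■

**Theorem 5.1** *Let $0<\alpha\le1$ and $\beta\ge0$. The following assertions are equivalent:*

*1. For every Hilbert space, every family of nonnegative proper lower semicontinuous convex functions satisfying* (1.3) *for some $L$, and every $u_0\in\overline{\operatorname{dom}\varphi_0}$, the algorithm* (2.1) *converges uniformly as the mesh tends to zero.*

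*2. One has $\alpha>1/2$ and $\beta\le\alpha$.*

**Proof.** The second assertion implies the first by Theorem 4.1 and case (a) of Section 2.2.

If $\alpha\le1/2$, the indicators of the segments in Proposition 5.1 satisfy (1.3) for every $\beta\ge0$, and uniform convergence fails.

If $\beta>\alpha$, the inequality $\min\{1,r\}\le r^\alpha$ shows that (5.2) implies (1.3). Uniform convergence then fails by Proposition 5.2. ■

**Conclusion.** For nonnegative convex functions, the finite length assumption in the theory of (1.1) can be replaced by Hölder control of the truncated retraction of the epigraphs. On the scale (1.3), the exact range for uniform convergence of the algorithm is $\alpha>1/2$, $\beta\le\alpha$. We have not determined the optimal logarithmic corrections on the two boundaries of this range, nor treated retractions with jumps.
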